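\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Stability Proof for Average Predictor Feedback\\ in Switched Linear Systems with Nearby Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Katsanikakis, Bekiaris-Liberis, and Bresch-Pietri on switched linear systems with constant input delay. The theorem states that a predictor feedback that stabilizes an average system also exponentially stabilizes the switched plant, provided that all modes are close enough to the average. We treat the deviation from the average system as a disturbance, derive one scalar inequality by variation of constants, and integrate it against an exponential weight. No exact predictor, backstepping transformation, or Lyapunov functional is needed. The proof covers every measurable switching signal and gives an explicit threshold for the deviation that does not involve a dwell time. We show separately that this threshold is at least as large as the original one and that, for a scalar plant under the given controller, it cannot be increased.
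\end{abstract}

\section{Introduction}\label{sec1}

Switching and input delay occur together in, for example, vehicle control and networked control. Their combination is an obstacle to delay compensation, since the state one delay ahead depends on switches that have not yet occurred. Building on an idea developed for stochastic delays (see \citealp{Kong}), \citet{KBB} proposed to predict with one fixed, average model. Their main result, Theorem~1 in that paper, is that the closed loop is exponentially stable, for any given delay and positive dwell time, when the modes are sufficiently close to this model.

The proof in \citet{KBB} has six lemmas. They construct the exact predictor switch by switch, introduce a backstepping transformation and its inverse, bound the prediction error by induction on the number of switches, establish a norm equivalence, and analyze a Lyapunov functional. Later results for related controllers, \citet{KB1,KB2}, also rely on a comparison with the exact predictor and on Lyapunov functionals. Outside the switched setting, robustness of predictor feedback is often studied through the reduction of \citet{MO} and \citet{Artstein}; see, e.g., \citet{CZ} for matrix inequality conditions and \citet{MMN} for additive disturbances. Two such works are closest to ours. \citet{Ponomarev} treats a constant model mismatch with a reduction-based functional, for which upper, lower, and derivative bounds are proved. \citet{KK} treat measurable perturbations of the delay, for continuous and compatible initial data, by a small-gain argument in a weighted supremum norm. They complete it with an a priori growth bound and an inversion of the predictor formula.

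Here we prove the theorem of \citet{KBB} with one lemma and one integration. The simplification comes from estimating only the disturbance by which the plant differs from the average system, and from estimating it in a weighted $L^1$ norm. The first choice removes the switching instants from the analysis. The second accommodates a square-integrable initial input directly. No transformation is inverted and no norm equivalence is required. The individual tools are classical. The differential equation for the predictor is the reduction just mentioned, and the formula for the prediction error under a disturbance is standard (see, e.g., \citealp{Lechappe}). The last step is the small-gain argument with exponential weighting (see \citealp{DV}), and the use of the reciprocal of an input-output gain as a robustness margin is familiar from the theory of stability radii (see \citealp{HIP}). Our contribution is their combination into a direct proof, in which no result from these works is assumed.

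Section~\ref{sec2} recalls the plant and the controller. Section~\ref{sec3} contains the theorem and its entire proof. Section~\ref{sec4}, on which the proof does not depend, examines the size of the threshold, and Section~\ref{sec5} concludes.

\section{Problem Formulation and Control Law}\label{sec2}

\subsection{Switched Plant with Input Delay}

The plant is
\begin{equation}\label{plant}
\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),\qquad t\ge0,
\end{equation}
with state $X\in\mathbb R^q$, input $U\in\mathbb R$, and delay $D>0$. The switching signal $\sigma:[0,\infty)\to\{0,\ldots,l\}$ is only assumed measurable, which includes the piecewise constant signals with positive dwell time of \citet{KBB}. The initial data are $X(0)\in\mathbb R^q$ and $U|_{[-D,0)}\in L^2$. We write $|\cdot|$ for the Euclidean norm and the matrix norm that it induces.

\subsection{Average Predictor-Based Control Law}

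Given an average pair $(\bar A,\bar B)$ and a gain $\bar K$, the controller of \citet{KBB} is
\begin{equation}\label{control}
U(t)=\bar K\bar P(t),\qquad
\bar P(t)=e^{\bar AD}X(t)+\int_{t-D}^{t}e^{\bar A(t-\theta)}\bar BU(\theta)\,d\theta,\qquad t\ge0.
\end{equation}
On successive intervals of length $D$, \eqref{plant} is a linear ODE for $X$ with known input, after which \eqref{control} is a linear Volterra equation of the second kind for $U$. The closed loop therefore has a unique global solution, with $X$ locally absolutely continuous and $U$ continuous on $[0,\infty)$. Differential equations are understood to hold almost everywhere.

Set
\begin{equation}\label{eps}
H=\bar A+\bar B\bar K,\qquad
\epsilon=\max_{i=0,\ldots,l}\left\{|A_i-\bar A|,\,|B_i-\bar B|\right\}.
\end{equation}
With $d(t)=(A_{\sigma(t)}-\bar A)X(t)+(B_{\sigma(t)}-\bar B)U(t-D)$, the plant becomes
\begin{align}
\dot X(t)&=\bar AX(t)+\bar BU(t-D)+d(t),\label{disturbed}\\
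|d(t)|&\le\epsilon\left(|X(t)|+|U(t-D)|\right).\label{dbound}
\end{align}
The proof uses nothing else about the modes or the switching signal.

\section{Stability Under Average Predictor Feedback}\label{sec3}

\subsection{Main Result}

A disturbance $v\in\mathbb R^q$ evolves in open loop for $D$ time units, after which the controller's response reaches the plant. Its effect on the state and the delayed input after time $s$ is measured by
\begin{equation}\label{g}
g(s,v)=
\begin{cases}
|e^{\bar As}v|, & 0\le s<D,\\[2pt]
|e^{H(s-D)}e^{\bar AD}v|+|\bar Ke^{H(s-D)}e^{\bar AD}v|, & s\ge D.
\end{cases}
\end{equation}
The corresponding gain, with exponential weight $\xi\ge0$, is
\begin{equation}\label{gamma}
\gamma(\xi)=\sup_{|v|=1}\int_0^\infty e^{\xi s}g(s,v)\,ds.
\end{equation}

\begin{theorem}\label{main}
Let $D>0$ and let $\bar A+\bar B\bar K$ be Hurwitz. Then $\epsilon^*=1/\gamma(0)$ is positive, and for every $\epsilon<\epsilon^*$ there are constants $\rho,\xi>0$ such that, for every measurable switching signal, all solutions of \eqref{plant}, \eqref{control} satisfy
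\begin{equation}\label{stability}
|X(t)|+\sqrt{\int_{t-D}^{t}U(\theta)^2d\theta}
\le\rho\left(|X(0)|+\sqrt{\int_{-D}^{0}U(\theta)^2d\theta}\right)e^{-\xi t},\qquad t\ge0.
\end{equation}
The constants $\rho$ and $\xi$ depend only on $\bar A$, $\bar B$, $\bar K$, $D$, and $\epsilon$.
\end{theorem}

\begin{remark}
This contains Theorem~1 of \citet{KBB}, whose conclusion is also \eqref{stability}. Controllability of $(\bar A,\bar B)$, assumed there, serves only to ensure that a stabilizing $\bar K$ exists. The threshold obtained there tends to zero with the dwell time, whereas $\epsilon^*$ depends only on $\bar A$, $\bar B$, $\bar K$, and $D$.
\end{remark}

\subsection{Proof of Theorem \ref{main}}

Let $\Omega$ be the quantity in parentheses in \eqref{stability}. The letter $c$ denotes positive constants that may change between occurrences and depend only on $\bar A$, $\bar B$, $\bar K$, $D$, and $\epsilon$. Since $H$ is Hurwitz, we can fix $a>0$ such that
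\begin{equation}\label{decay}
|e^{Hs}|\le ce^{-as},\qquad g(s,v)\le ce^{-as}|v|,\qquad s\ge0.
\end{equation}
The Cauchy--Schwarz inequality gives $\int_{-D}^0|U(\theta)|\,d\theta\le c\Omega$, and hence $|\bar P(0)|\le c\Omega$.

\begin{lemma}[Response to the disturbance]\label{response}
Let $y(t)=|X(t)|$ for $0\le t<D$ and $y(t)=|X(t)|+|U(t-D)|$ for $t\ge D$. Then
\begin{equation}\label{key}
y(t)\le c\Omega e^{-at}+\int_0^t g(t-s,d(s))\,ds,\qquad t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
For $t<D$, variation of constants in \eqref{disturbed} over $[0,t]$ gives $|X(t)|\le c\Omega+\int_0^t|e^{\bar A(t-s)}d(s)|\,ds$. This is \eqref{key}, since $e^{-at}\ge e^{-aD}$.

For $t\ge D$, variation of constants in \eqref{disturbed} over $[t-D,t]$, together with \eqref{control}, gives
\begin{equation}\label{error}
X(t)=\bar P(t-D)+\int_{t-D}^{t}e^{\bar A(t-s)}d(s)\,ds,\qquad U(t-D)=\bar K\bar P(t-D).
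\end{equation}
When $\bar P$ is differentiated along \eqref{disturbed}, the two terms containing the delayed input cancel, leaving
\[
\dot{\bar P}=\bar A\bar P+\bar BU+e^{\bar AD}d=H\bar P+e^{\bar AD}d\qquad\text{on }[0,\infty).
\]
Therefore
\[
\bar P(t-D)=e^{H(t-D)}\bar P(0)+\int_0^{t-D}e^{H(t-s-D)}e^{\bar AD}d(s)\,ds.
\]
Substituting this into \eqref{error} and taking norms yields \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{g} and \eqref{decay} we have $0<\gamma(0)<\infty$, and
\[
\gamma(\xi)-\gamma(0)\le c\int_0^\infty(e^{\xi s}-1)e^{-as}ds\longrightarrow0\qquad\text{as }\xi\downarrow0.
\]
Since $\epsilon\gamma(0)<1$, we can fix $\xi\in(0,a)$ with $\epsilon\gamma(\xi)<1$.

Let $J(T)=\int_0^Te^{\xi t}|d(t)|\,dt$, which is finite for every $T\ge0$. We use \eqref{dbound}, insert \eqref{key}, and exchange the order of integration:
\begin{align*}
J(T)&\le\epsilon\int_0^De^{\xi t}|U(t-D)|\,dt+\epsilon\int_0^Te^{\xi t}y(t)\,dt\\
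&\le c\Omega+\epsilon\int_0^Te^{\xi s}\int_0^\infty e^{\xi r}g(r,d(s))\,dr\,ds
\;\le\;c\Omega+\epsilon\gamma(\xi)J(T).
\end{align*}
Hence $J(T)\le c\Omega$ for all $T$. Returning to \eqref{key} and using \eqref{decay} with $\xi<a$, we get
\[
e^{\xi t}y(t)\le c\Omega+cJ(t)\le c\Omega.
\]
Thus $|X(t)|\le y(t)$ and $|U(t)|\le y(t+D)$ are both at most $c\Omega e^{-\xi t}$ for $t\ge0$. The part of $\int_{t-D}^tU(\theta)^2d\theta$ over $\theta\ge0$ is then at most $c\Omega^2e^{-2\xi t}$. The part over $\theta<0$ is at most $\Omega^2$ and vanishes for $t\ge D$, so it obeys a bound of the same form. This proves \eqref{stability}.
\end{proof}

\section{Comparison of Thresholds and a Scalar Example}\label{sec4}

We first check that the shorter proof does not shrink the explicit range of $\epsilon$ found by \citet{KBB}. Let $S$ and $Q$ be symmetric positive definite matrices with $H^TS+SH=-Q$, and write $k=|\bar K|$. The first two of the three conditions defining the threshold in their Lemma~6 are equivalent to
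\begin{equation}\label{old}
\lambda_{\min}(Q)>2|S|\left(\epsilon(1+k)+kM_B\,\lambda(\epsilon)\sqrt{2e^D(1+D\nu_1)}\right).
\end{equation}
The quantities $M_B$, $\lambda(\epsilon)$, and $\nu_1$ are defined by explicit formulas in the proofs of their Lemmas~4 and~5. We need only the following lower bounds, which are immediate from those formulas for every dwell time:
\begin{equation}\label{oldconstants}
M_B\ge|\bar B|,\qquad \lambda(\epsilon)\ge\epsilon\max\{1,D\}e^{|\bar A|D},\qquad \nu_1\ge k^2D.
\end{equation}

\begin{proposition}[Comparison with the original threshold]
If \eqref{old} and \eqref{oldconstants} hold, then $\epsilon<\epsilon^*$.
\end{proposition}

\begin{proof}
Put $\beta=2|S|/\lambda_{\min}(Q)$. Along nonzero solutions of $\dot z=Hz$,
\[
\frac{d}{ds}\sqrt{z^TSz}\le-\frac{\lambda_{\min}(Q)}{2\sqrt{|S|}}\,|z|,
\]
so $\int_0^\infty|e^{Hs}w|\,ds\le\beta|w|$ for all $w$. For $|v|=1$, let $x(s)=e^{\bar As}v$ if $s<D$ and $x(s)=e^{H(s-D)}e^{\bar AD}v$ otherwise. Then $g(s,v)\le(1+k)|x(s)|$. Since $\bar A=H-\bar B\bar K$, variation of constants gives
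\[
x(s)=e^{Hs}v-\int_0^{\min\{s,D\}}e^{H(s-r)}\bar B\bar Ke^{\bar Ar}v\,dr.
\]
Integrating in $s$, we obtain
\begin{equation}\label{gammabound}
\gamma(0)\le\beta(1+k)\left(1+k|\bar B|De^{|\bar A|D}\right).
\end{equation}
On the other hand, \eqref{oldconstants} gives
\[
\lambda(\epsilon)\sqrt{2e^D(1+D\nu_1)}\ge\epsilon\max\{1,D\}e^{|\bar A|D}(1+kD)\ge\epsilon(1+k)De^{|\bar A|D}.
\]
By \eqref{old}, the product of $\epsilon$ and the right-hand side of \eqref{gammabound} is therefore less than one.
\end{proof}

\begin{proposition}[Sharpness for scalar plants]
Let $q=1$ and $H<0$. There is a two-mode plant with mean $(\bar A,\bar B)$ and $\epsilon=\epsilon^*$ for which \eqref{plant}, \eqref{control} with $\sigma\equiv0$ has a nonzero constant solution. Hence, for $q=1$, Theorem~\ref{main} fails with any larger threshold.
\end{proposition}

\begin{proof}
Let $\phi=\int_0^De^{\bar As}ds$ and $p=e^{\bar AD}/|H|$, so that $\gamma(0)=\phi+(1+k)p$ and $e^{\bar AD}=1+\bar A\phi$. Take the modes $(\bar A,\bar B)\pm\epsilon^*(1,\operatorname{sgn}\bar K)$, with the plus sign for mode $0$. The constants $X=p+\phi>0$ and $U=\bar Kp$ satisfy
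\[
\bar AX+\bar BU=Hp+\bar A\phi=-1,\qquad d=\epsilon^*(X+kp)=1,
\]
so \eqref{plant} holds. Moreover, $\bar P=e^{\bar AD}X+\phi\bar BU=X+\phi(\bar AX+\bar BU)=p$, so \eqref{control} holds as well.
\end{proof}

For instance, for $\bar A=0$, $\bar B=1$, and $\bar K=-1$, the exact threshold is $\epsilon^*=1/(D+2)$, whereas \eqref{old} requires at least $\epsilon<e^{-D/2}/\sqrt2$.

\section{Conclusions and Discussion}\label{sec5}

For modes close to an average system with $\bar A+\bar B\bar K$ Hurwitz, exponential stability under average predictor feedback follows from inequality \eqref{key} and one weighted integration. Since the switching enters only through \eqref{dbound}, the same proof applies to any measurable matrices $A(t)$, $B(t)$ that stay within a distance $\epsilon<\epsilon^*$ of $\bar A$, $\bar B$. We do not claim that $\epsilon^*$ is optimal for $q>1$, and we have not treated controllers that use knowledge of the switching signal, such as those of \citet{KB2}.

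\end{document}
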